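# Certifying the Prices of Influential Nodes without the Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The provider of an online social network (OSN) can sell influential nodes to advertisers while keeping its graph secret. Zhu, Tang and Tang derived the price profile that minimizes the divergence, i.e., the mean squared difference between the price and the influence spread of a uniformly random seed set. Optimal prices need not be accurate, however, and an advertiser cannot evaluate the divergence without the graph.

In this paper, we ask what the posted prices reveal about their own accuracy. We assume that the provider posts the exact optimal profile, with the total price set so that expected price equals expected spread. We construct an upper bound on the divergence that uses only the prices and holds in every live-edge diffusion model. For every positive profile, suitably scaled, the bound is within a factor of 3/2 of the worst case. We also compare the divergence with the variance of the price of a random seed set. For Independent Cascade networks with $n_c$ candidates and incoming probabilities summing to at most $\lambda\le 1$ at each node, the worst-case ratio is $\Theta(\min\{\lambda^2/(1-\lambda)^2,\sqrt{n_c/\log n_c}\})$. For Linear Threshold networks, the first term becomes $\lambda^2/(1-\lambda)$.

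## 1. INTRODUCTION

In influencer marketing, an advertiser pays a set of users to start a campaign. The return depends on the social graph, which only the OSN provider sees. Zhu, Tang and Tang [14] proposed that the provider post one price per candidate node, so that the total price of a seed set tracks its influence spread. They measured the mismatch by a divergence function, found its minimizer, and showed on real networks that it outperforms several baselines.

An advertiser who is shown this profile knows that no other profile with the same total does better. It does not know how well this one does. Influence spread is not additive, and networks with very different overlaps among their candidates can have identical optimal prices. This raises our question: *how large can the divergence be, given only the posted prices?*

There are several intuitive approaches. One is to sample seed sets and estimate their spreads, as in the experiments of [14], but this needs the graph. Another is to apply general facts about coverage functions. These bound the divergence by a quarter of the product of the total price and the highest price, which can be too large by an arbitrary factor. A third is to presume that pricing errors are at most comparable to the price differences between typical seed sets. We show that this presumption can fail, even with the propagation probabilities used in [14].

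We consider the exact optimal profile for uniformly random seed sets, with the total price chosen as in [14, Section 5.4]. Our contributions are as follows.

- We construct a certificate $\Phi$, a function of the prices alone, that bounds the divergence in every live-edge model. Every positive profile, once scaled up, arises from an Independent Cascade network whose divergence is at least $(2/3-\eta)\Phi$, for any fixed $\eta>0$ (Theorem 1).
- We show that, up to a constant factor, the certificate depends only on the lowest price and the $\lceil\log_2 n_c\rceil$ prices just below the highest. The highest price plays no role (Corollary 1).
- We prove an isolation inequality for Independent Cascade networks whose incoming probabilities sum to at most $\lambda<1$ at each node. A reverse reachable set is at most $2\lambda/(1-\lambda)^2$ times as likely to meet a given set in several nodes as in exactly one (Theorem 2).
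- For every $0<\lambda\le1$, we determine up to absolute constants the worst-case ratio of the divergence to the variance of the price, under both the Independent Cascade and the Linear Threshold models (Theorem 3).

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 develops the certificate. Sections 5 and 6 prove the upper and lower bounds on the ratio, and Section 7 concludes.

## 2. RELATED WORK

Kempe et al. [9] gave the live-edge descriptions of the Independent Cascade and Linear Threshold models, and Borgs et al. [2] introduced reverse reachable sets to influence maximization. Zhu et al. [14, 15] posed the pricing problem studied here and gave sampling algorithms for the provider. Their optimal profile is a Banzhaf value plus a common constant. This form of least squares solution goes back to Hammer and Holzman [7] and Ruiz et al. [10]. Shapley values of influence were studied by Chen and Teng [3], Zhu et al. [16] and Shen et al. [13], all with access to the graph or to cascades on it.

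The work closest to our certificate is that of Feldman and Kothari [4]. They showed that the nonconstant Fourier coefficients of a coverage function decrease in magnitude under inclusion and have bounded absolute sum. Our upper bound starts from these two facts. We add that the lowest posted price controls the sum above degree one, and that the resulting bound is nearly attained for every profile. Feldman and Vondrák [5] bounded the Fourier tails of submodular functions in terms of their range. Saunshi et al. [12] estimated the residual of the best linear approximation by querying the function, which our advertiser cannot do.

The proof of our isolation inequality uses induction over reduced networks, as does the variance bound of Sadeh et al. [11]. Their bound concerns the randomness of the cascade from a fixed seed set. Our potential function is modeled on the linear fractional bounds for branching processes [1]. To our knowledge, neither a tight price-only bound on the divergence nor the isolation inequality has appeared before.

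## 3. PRELIMINARIES

### 3.1 Influence Spread

A *live-edge network* is a finite directed graph $G=(V,E)$ without self-loops, together with a random set of *live* edges. The *reverse reachable (RR) set* $R_v$ consists of $v$ and all nodes with a live path to $v$. The influence spread of $S$ is $\sigma(S)=\sum_v\Pr[R_v\cap S\ne\emptyset]$.

In the *Independent Cascade* (IC) model, each edge $(u,v)$ is live independently with probability $p_{u,v}$. In the *Linear Threshold* (LT) model, each node $v$ independently selects at most one live incoming edge, choosing $(u,v)$ with probability $p_{u,v}$. The *in-weight* of the network is $\max_v\sum_u p_{u,v}$. The *weighted cascade* setting used in [14] is the IC model with $p_{u,v}$ equal to one over the in-degree of $v$. Its in-weight is $1$.

Let $C=\{1,\dots,n_c\}\subseteq V$ be the candidate set, where $n_c\ge2$. For nonempty $R,T\subseteq C$, define

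$$w_R=\sum_{v\in V}\Pr[R_v\cap C=R],\qquad h_T=\sum_{R\supseteq T}2^{1-|R|}w_R .$$

We call the $w_R$ the *weights* of the network and write $h_i$ for $h_{\{i\}}$. For $S\subseteq C$, we have $\sigma(S)=\sum_R w_R\mathbf 1_{\{R\cap S\neq\emptyset\}}$. As observed in [4],

$$0\le h_T\le h_U\quad\text{whenever }\emptyset\ne U\subseteq T. \tag{1}$$

### 3.2 Optimal Price Profile

Let $S$ be a uniformly random subset of $C$. For a price profile $p$, let $p(S)=\sum_{i\in S}p_i$. The *divergence* of $p$ is

$$f(p)=\mathbb E\big[(\sigma(S)-p(S))^2\big].$$

Following [14, Section 5.4], we fix the total price at $b=2\,\mathbb E[\sigma(S)]$. Let $p^*$ minimize $f$ among nonnegative profiles with total $b$, and let $f^*=f(p^*)$. The next lemma restates the known solution [7, 10, 14] in the form we need.

**Lemma 1.** *Let $\phi^*=\frac1{n_c}\sum_{|T|\ge2}h_T$. Then*

$$p_i^*=h_i+\phi^*\quad\text{and}\quad 4f^*=n_c(\phi^*)^2+\sum_{|T|\ge2}h_T^2. \tag{2}$$

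*Moreover, $n_c\phi^*\le b\le 2\sum_R w_R$.*

*Proof.* The functions $\chi_T(S)=(-1)^{|S\cap T|}$ are orthonormal, and $\mathbf 1_{\{R\cap S=\emptyset\}}=2^{-|R|}\sum_{T\subseteq R}\chi_T(S)$. Hence

$$\sigma(S)=\frac12\sum_{T\ne\emptyset}h_T(1-\chi_T(S)),\qquad p(S)=\frac12\sum_i p_i(1-\chi_{\{i\}}(S)).$$

Thus $b=\sum_{T\neq\emptyset} h_T\le2\sum_Rw_R$. If $\sum_i p_i=b$, then

$$4f(p)=\sum_i(p_i-h_i)^2+\sum_{|T|\ge2}h_T^2 .$$

The differences $p_i-h_i$ sum to $n_c\phi^*$, so the minimum is attained when all of them equal $\phi^*$. □

All optimal prices are positive, because $i\in R_i$. By (1) and (2), $4f^*\le n_c\phi^*\max_i p_i^*\le b\max_i p^*_i$. This is the general bound mentioned in the introduction.

## 4. DIVERGENCE CERTIFICATE & ITS TIGHTNESS

In this section, we define the certificate and compare it with the worst network that has the posted prices.

### 4.1 Divergence Certificate

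Let $c=(c_1,c_2,\dots)$ be a finite, nonincreasing, nonnegative list, and let $B\ge0$. The *greedy filling* takes entries of $c$ in order until their sum reaches $B$, truncating the last one. That is,

$$x_j^*=\min\Big\{c_j,\max\Big\{0,\,B-\sum_{l<j}c_l\Big\}\Big\}.$$

Let $Q(c,B)=\sum_j(x_j^*)^2$.

**Lemma 2.** *$Q(c,B)$ is the maximum of $\sum_jx_j^2$ subject to $0\le x_j\le c_j$ and $\sum_jx_j\le B$. In particular, $Q$ is nondecreasing in $c$ and $B$, and $Q(tc,tB)=t^2Q(c,B)$ for $t\ge0$.*

*Proof.* Sorting a feasible $x$ in nonincreasing order keeps it feasible. Each prefix sum of $x$ is then at most the corresponding prefix sum of $x^*$. Both sequences are nonincreasing, so summation by parts gives $\sum_jx_j^2\le\sum_jx_jx_j^*\le\sum_j(x_j^*)^2$. □

**Definition 1.** *Sort a positive profile so that $p_1\ge\dots\ge p_{n_c}$. For $0\le\phi\le p_{n_c}$, let $c(\phi)$ be the list containing $2^{k-1}-1$ copies of $p_k-\phi$ for $k=2,\dots,n_c$. Call $\phi$ admissible if these entries sum to at least $n_c\phi$. Define*

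$$\Phi(p,\phi)=\frac{n_c\phi^2+Q(c(\phi),n_c\phi)}4,\qquad \Phi(p)=\max_{\phi\text{ admissible}}\Phi(p,\phi).$$

The maximum exists, since $\Phi(p,\cdot)$ is continuous and the admissible values form a closed interval containing $0$.

### 4.2 Tightness for Every Profile

**Theorem 1.**

1. *Every live-edge network satisfies $f^*\le\Phi(p^*)$.*
2. *Let $p$ be any positive profile and let $\eta>0$. For all sufficiently large $M$, there is an IC network with $p^*=Mp$ and $f^*\ge(\frac23-\eta)\Phi(p^*)$. If the entries of $p$ are distinct, the network can be a forest with all in-degrees at most one, so it is also an LT network.*

The factor $M$ amounts to a choice of monetary unit, as $\Phi(Mp)=M^2\Phi(p)$.

*Proof.* For the first part, sort the candidates by price. By (1) and (2), $h_T\le p^*_{\max T}-\phi^*$. Exactly $2^{k-1}-1$ sets $T$ have $|T|\ge2$ and $\max T=k$. Thus the values $h_T$ with $|T|\geq2$ are bounded entrywise by $c(\phi^*)$, and they sum to $n_c\phi^*$. Hence $\phi^*$ is admissible, and Lemma 2 gives $f^*\le\Phi(p^*,\phi^*)$.

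We turn to the second part. If $\phi$ is admissible and $0<t<1$, then $c(t\phi)\ge t\,c(\phi)$. So $t\phi$ is admissible and $\Phi(p,t\phi)\ge t^2\Phi(p,\phi)$. It therefore suffices to prove the claim with $\Phi(p,\phi)$ in place of $\Phi(p)$, for a fixed admissible $\phi<p_{n_c}$.

*Choice of weights.* By admissibility, there are $2\le K\le n_c$ and $\theta\in[0,1]$ such that the nonincreasing sequence

$$g_k=\begin{cases}p_k-\phi,&k<K,\\ \theta(p_K-\phi),&k=K,\\0,&k>K\end{cases}$$

satisfies $\sum_k(2^{k-1}-1)g_k=n_c\phi$. For each $k\le K$, put weight $2^{k-1}(g_k-g_{k+1})$ on $[k]=\{1,\dots,k\}$. For each $k\le n_c$, put additional weight $p_k-\phi-g_k$ on $\{k\}$.

Telescoping gives $h_k=p_k-\phi$, and $h_T=g_{\max T}$ for $|T|\ge2$. By Lemma 1, these weights have $\phi^*=\phi$, $p^*=p$, and $4f^*=n_c\phi^2+A+\theta^2A'$, where

$$A=\sum_{k<K}(2^{k-1}-1)(p_k-\phi)^2,\qquad A'=(2^{K-1}-1)(p_K-\phi)^2 .$$

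If $K=2$, then $f^*=\Phi(p,\phi)$. If $K\ge3$, then $Q(c(\phi),n_c\phi)\le A+\theta A'$, and the term $k=K-1$ shows that $A\ge A'/3$. Therefore,

$$A+\theta^2A'-\tfrac23(A+\theta A')\ge(\theta-\tfrac13)^2A'\ge0 .$$

In both cases, $f^*\ge\frac23\Phi(p,\phi)$.

*Distinct prices.* Form the path $1\to2\to\dots\to K$. Give its last edge probability $w_{[K]}/(w_{[K]}+w_{\{K\}})$ and its other edges probability $1$. Set $u_k=w_{[k]}$ for $k<K$, $u_K=w_{[K]}+w_{\{K\}}$, and $u_k=w_{\{k\}}$ for $k>K$. Every $u_k$ is positive. For large $M$, give each candidate $k$ private out-neighbors whose edge probabilities sum to $Mu_k-1$. This forest has weights exactly $Mw$.

*Arbitrary prices.* For $t<1$, multiply all weights by $t$ and then add $(1-t)p_k$ to each $w_{\{k\}}$. This preserves $p^*$, multiplies $f^*$ by $t^2$, and makes all singleton weights positive. Start with isolated candidates. For each $R$ with $w_R>0$, add a node with an edge of probability $1$ from every member of $R$. Give this node private out-neighbors whose edge probabilities sum to $Mw_R-1-\mathbf 1_{\{|R|=1\}}$. The resulting IC network has weights $Mw$. Taking $t$ close to $1$ finishes the proof. □

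At the cost of a constant factor, the maximization over $\phi$ can be removed.

**Corollary 1.** *Let*

$$\Psi(p)=\frac{n_cp_{n_c}^2+Q(c(0),n_cp_{n_c})}{4}.$$

*Then $\Phi(p)\le\Psi(p)$. If $n_c\ge3$, then $\Psi(p)\le4\Phi(p)$, and $\Psi(p)$ depends only on $n_c$, $p_{n_c}$ and $p_2,\dots,p_{\lceil\log_2n_c\rceil+1}$.*

*Proof.* The first claim follows from Lemma 2. For $n_c\ge3$, the list $c(\phi)$ has $2^{n_c}-n_c-1\ge n_c$ entries. Hence $\phi=p_{n_c}/2$ is admissible. It satisfies $c(\phi)\ge c(0)/2$, so $\Phi(p,\phi)\ge\Psi(p)/4$.

Every entry of $c(0)$ is at least $p_{n_c}$, so the greedy filling uses at most $n_c$ entries. For $k=\lceil\log_2n_c\rceil+1\geq 3$, the prices $p_2,\dots,p_k$ already supply $2^k-k-1\ge2^{k-1}\ge n_c$ entries. □

For example, let $p^*=\langle100,6,4,3,3,2,2,2\rangle$. The list $c(0)$ begins $6,4,4,4$, and filling it to $16$ gives $6,4,4,2$. Thus $f^*\le(32+72)/4=26$, whereas the general bound is $3050$. Raising the first price increases the general bound without limit and leaves the certificate unchanged.

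**Discussion on Estimated Prices.** The certificate presumes that the provider follows the pricing rule. It does not detect misreporting, but it tolerates estimation error. Suppose the posted prices satisfy $|\tilde p_i-p_i^*|\le\varepsilon p_i^*$ with $\varepsilon<1$. Since $\Psi$ is monotone and scales quadratically, the triangle inequality gives

$$\sqrt{f(\tilde p)}\le\frac{\sqrt{\Psi(\tilde p)}+\varepsilon\sum_i\tilde p_i}{1-\varepsilon}.$$

## 5. RELATIVE DIVERGENCE

Advertisers compare seed sets by their prices, so it is natural to measure the divergence against the variation in price. We define the *relative divergence*

$$\rho=\frac{f^*}{\operatorname{Var}[p^*(S)]}=\frac{4f^*}{\|p^*\|_2^2}.$$

Any upper bound on $\rho$ is again a certificate that the advertiser can evaluate. In this section, we first bound $\rho$ in general and then show how knowledge of the in-weight improves the bound.

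### 5.1 General Networks

**Lemma 3.** *Every live-edge network has $\rho=O(\sqrt{n_c/\log n_c})$.*

*Proof.* Let $P=\|p^*\|_2$ and $m=\lceil\frac12\log_2n_c\rceil$. The sorted prices satisfy $p_k^*\le P/\sqrt k$. In the greedy filling that defines $\Psi(p^*)$, the entries with $k>m$ are each at most $P/\sqrt m$, and they sum to at most $n_cp^*_{n_c}\le\sqrt{n_c}P$. Hence

$$\rho\le1+\sum_{k\le m}\frac{2^{k-1}}k+\sqrt{\frac{n_c}m}.$$

The middle term is $O(2^m/m)=O(\sqrt{n_c}/\log n_c)$. □

### 5.2 From Isolation to Divergence

**Definition 2.** *A network is $\kappa$-isolating if, for every node $v$ and all disjoint $Y,Z\subseteq V$,*

$$\Pr[|R_v\cap Y|\ge2,\ R_v\cap Z=\emptyset]\le\kappa\Pr[|R_v\cap Y|=1,\ R_v\cap Z=\emptyset]. \tag{3}$$

**Lemma 4.** *A $\kappa$-isolating network has $\rho\le\min\{\kappa,5\kappa^2\}$.*

*Proof.* Fix $A\subseteq C$. Apply (3) with $Y=S\cap A$ and $Z=S\setminus A$, average over $S$, and sum over $v$. Given $R_v\cap C=R$ with $|R\cap A|=j$, the two events have probabilities $2^{-|R|}(2^j-j-1)$ and $2^{-|R|}j$. We obtain

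$$\sum_{T\subseteq A,\,|T|\ge2}h_T\le\kappa\sum_{i\in A}h_i. \tag{4}$$

In the rest of the proof, $T$ ranges over sets of size at least two. Give each $T$ a demand $h_T$ and each $i$ a supply $\kappa h_i$, and let $i$ serve $T$ if $i\in T$. By the supply and demand theorem [6], all demands can be met if every family of demands totals at most the supply of its neighbors. This condition follows from (4), with $A$ the union of the family. So there are $x_{T,i}\ge0$ with

$$\sum_{i\in T}x_{T,i}=h_T,\qquad\sum_{T\ni i}x_{T,i}\le\kappa h_i .$$

By (1),

$$\sum_Th_T^2=\sum_{T}\sum_{i\in T}x_{T,i}h_T\le\kappa\sum_ih_i^2 .$$

Taking $A=C$ in (4) gives $n_c\phi^*\le\kappa\sum_ih_i$. Thus $4f^*\le\kappa\sum_ih_i(h_i+\phi^*)\le\kappa\|p^*\|_2^2$.

For the second bound, fix $T$ and let $j\in T$ minimize $h_j$. For every other $i\in T$, (1) and (4) give $h_T\le h_{\{i,j\}}\le2\kappa h_i$. Also, $x_{T,j}\le\kappa h_j$. Therefore,

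$$h_T^2\le x_{T,j}^2+2h_T\sum_{i\in T\setminus\{j\}}x_{T,i}\le4\kappa\sum_{i\in T}h_ix_{T,i}.$$

Summing gives $\sum_Th_T^2\le4\kappa^2\sum_ih_i^2$. By Cauchy–Schwarz, $n_c(\phi^*)^2\le\kappa^2\sum_ih_i^2$. Hence $4f^*\le5\kappa^2\|p^*\|_2^2$. □

### 5.3 Isolation Inequality

We next prove that IC networks of in-weight below one are isolating. The difficulty is that an RR set may branch and merge over arbitrarily many steps before it meets $Y$, so the induction cannot afford to lose a fixed factor at each step. We strengthen the hypothesis by a quadratic term that pays for these losses.

**Lemma 5.** *Let $0<\lambda<1$, and set*

$$\alpha=\frac{(1-\lambda)^2}{1+\lambda^2},\qquad\gamma=\frac{\alpha\lambda}{1-\lambda},\qquad\psi(a)=\alpha a+\frac{\gamma a^2}{1-\lambda a/2}.$$

*In an IC network of in-weight at most $\lambda$, every node $v$ and every set $Y$ satisfy*

$$\Pr[|R_v\cap Y|=1]\ge\psi\big(\Pr[R_v\cap Y\ne\emptyset]\big).$$

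*Proof.* Write $\pi=\Pr[|R_v\cap Y|=1]$ and $a=\Pr[R_v\cap Y\ne\emptyset]$. We use induction on the number of nodes.

If $v\in Y$, then $a=1$. With probability at least $1-\lambda$, the node $v$ has no live incoming edge. So

$$\pi\ge1-\lambda\ge\frac{\alpha}{1-\lambda}\Big(1+\frac{\lambda^2}{2-\lambda}\Big)=\psi(1).$$

The case $a=0$ is trivial. These two cases cover networks with one node. Assume now that $v\notin Y$ and $a>0$.

*Exploration.* We examine the $m$ incoming edges of $v$ one at a time, starting with the graph $H_1=G-v$. At step $j$, let $a(u)$ be the probability that the RR set of $u$ in $H_j$ meets $Y$, with $a(u)=0$ if $u\notin H_j$. Among the unexamined edges $(u,v)$, select one that maximizes

$$r(u)=\frac{a(u)}{1-p_{u,v}\,a(u)/2},$$

breaking ties by a fixed rule. Call it $(u_j,v)$, and write $q_j=p_{u_j,v}$, $a_j=a(u_j)$ and $r_j=r(u_j)$. Let $s_j$ be the total probability of the edges into $v$ that remain unexamined after step $j$. Thus $s_{j-1}=q_j+s_j\le\lambda$ and $s_m=0$.

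If the selected edge is live and $u_j\in H_j$, reveal the RR set $D_j$ of $u_j$ in $H_j$. Otherwise, let $D_j=\emptyset$. Set $H_{j+1}=H_j-D_j$.

Revealing $D_j$ inspects only edges with heads in $D_j$. So, given the history, the edges of $H_{j+1}$ and the unexamined edges into $v$ keep their original independent distribution. Any node of $H_j$ with a live path in $H_j$ to $D_j$ belongs to $D_j$. It follows that $R_v$ is the disjoint union of $\{v\},D_1,\dots,D_m$.

Let $I_j$ indicate that $D_1,\dots,D_{j-1}$ all miss $Y$. Given the history before step $j$, the expectation of $I_{j+1}$ is $I_j(1-q_ja_j)$. Hence the conditional expectation of $I_js_{j-1}-I_{j+1}s_j$ is $I_jq_j(1+s_ja_j)$. Summing over $j$ yields

$$\mathbb E\sum_jI_jq_ja_j=a,\qquad\mathbb E\sum_jI_jq_j(1+s_ja_j)=s_0\le\lambda. \tag{5}$$

*Later steps.* Condition on the history through step $j$. The sets $D_{j+1},\dots,D_m$ all miss $Y$ exactly when, for each remaining edge $(u,v)$, either that edge is not live or $u$ is not reachable from $Y$ in $H_{j+1}$. These events are decreasing. Harris's inequality [8] states that decreasing events in a product space are positively correlated. Deleting nodes only reduces reachability, so the events hold together with probability at least

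$$\prod_u(1-p_{u,v}a(u))=\prod_u\frac{1-p_{u,v}r(u)/2}{1+p_{u,v}r(u)/2}\ge\prod_u\frac{1-p_{u,v}r_j/2}{1+p_{u,v}r_j/2}\ge\frac{1-s_jr_j/2}{1+s_jr_j/2}.$$

Here the products range over the remaining edges, and $a(u)$ and $r(u)$ refer to $H_j$. The last step uses $s_jr_j/2\le1$ and the inequality $\frac{1-x}{1+x}\cdot\frac{1-y}{1+y}\ge\frac{1-x-y}{1+x+y}$ for $x,y\ge0$.

Let $t_j=1-\lambda a_j/2+s_ja_j>0$. Substituting for $r_j$ and using $s_{j-1}\le\lambda$, we get

$$\frac{1-s_jr_j/2}{1+s_jr_j/2}=\frac{1-s_{j-1}a_j/2}{1-s_{j-1}a_j/2+s_ja_j}\ge\frac{1-\lambda a_j/2}{t_j}. \tag{6}$$

*Induction step.* By the induction hypothesis in $H_j$, the conditional probability that $|D_j\cap Y|=1$ is at least $q_j\psi(a_j)$. Together with (6), this gives

$$\pi\ge\mathbb E\sum_jI_jq_j\,\psi(a_j)\,\frac{1-\lambda a_j/2}{t_j}.$$

Since $\gamma-\alpha\lambda=\lambda\gamma$, we have

$$\psi(a_j)(1-\lambda a_j/2)=\alpha a_jt_j+(\gamma-\alpha s_j)a_j^2\ge\alpha a_jt_j+\lambda\gamma a_j^2 .$$

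By (5), $\mathbb E\sum_jI_jq_jt_j\le\lambda-\lambda a/2\le\lambda(1-\lambda a/2)$. Cauchy–Schwarz now yields

$$\pi\ge\alpha a+\lambda\gamma\,\mathbb E\sum_j\frac{I_jq_ja_j^2}{t_j}\ge\alpha a+\frac{\lambda\gamma a^2}{\mathbb E\sum_jI_jq_jt_j}\ge\psi(a).\qquad\square$$

**Theorem 2.** *Let $0<\lambda<1$. Every IC network of in-weight at most $\lambda$ is $\frac{2\lambda}{(1-\lambda)^2}$-isolating. Every LT network of in-weight at most $\lambda$ is $\frac{\lambda}{1-\lambda}$-isolating.*

*Proof.* Consider the IC model. If $Z=\emptyset$, Lemma 5 gives (3) with $\kappa=1/\alpha-1=2\lambda/(1-\lambda)^2$.

For general $Z$, condition on the set $W$ of nodes reachable from $Z$ by live paths. This conditioning involves only edges with tails in $W$. We have $R_v\cap Z=\emptyset$ if and only if $v\notin W$. In that case, $R_v$ avoids $W$ and is distributed as the RR set of $v$ in the IC network $G-W$. Apply the first case in $G-W$ and average over $W$.

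In the LT model, $R_v$ is traced by a backward walk from $v$. Both events in (3) require this walk to visit $Y$ before $Z$. Given such a visit, the walk stops at its first node of $Y$ with probability at least $1-\lambda$. So the event on the right has conditional probability at least $1-\lambda$, and the event on the left at most $\lambda$. □

## 6. WORST-CASE NETWORKS

This section shows that the bounds of Section 5 are tight. Let $\rho_{\rm IC}(\lambda,n_c)$ be the supremum of $\rho$ over IC networks of any size with $n_c$ candidates and in-weight at most $\lambda$. Define $\rho_{\rm LT}(\lambda,n_c)$ likewise.

The construction has two parts. The first, given by the next lemma, makes an RR set unlikely to enter the candidates only through a small subset. The second arranges the candidates in a cycle, so that an RR set is unlikely to stop soon after entering.

**Lemma 6.** *Let $\frac12<\lambda<1$ and $\epsilon=1-\lambda$. Let $d=2$ for the IC model and $d=1$ for the LT model, and let $C_0$ be a set of $k$ nodes. We can add new nodes, including a node $z$, and edges into the new nodes with in-weight at most $\lambda$, so that the following holds. If $X$ is the set of nodes of $C_0$ that reach $z$ along new live edges, then for all nonempty $A\subsetneq C_0$,*

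$$\Pr[X\subseteq A\mid X\ne\emptyset]\le24\,\epsilon^{d-1}\frac{|A|}{k-|A|}. \tag{7}$$

*Proof.* In the LT model, join every node of $C_0$ to $z$ with probability $\lambda/k$. The left side of (7) is then $|A|/k$.

In the IC model, take a complete binary tree of depth $\ell$ directed toward its root $z$, with edge probabilities $\lambda/2$. Join every node of $C_0$ to every leaf with probability $\lambda/k$. Let

$$\tau(x)=1-(1-\lambda x/2)^2,\qquad x_m=1-(1-\lambda/k)^m .$$

Then $X$ meets a given set of $m$ nodes of $C_0$ with probability $\tau^\ell(x_m)$, where $\tau^\ell$ is the $\ell$-th iterate. From $1/\tau(x)=1/(\lambda x)+1/(4-\lambda x)$, we obtain

$$J(x):=\frac{\lambda^\ell}{\tau^\ell(x)}=\frac1x+\sum_{i=0}^{\ell-1}\frac{\lambda^{i+1}}{4-\lambda\tau^i(x)} .$$

The sum is nondecreasing in $x$. Since $\lambda>1/2$, we can fix $\ell$ so large that the sum is at least $1/(8\epsilon)$ on $(0,1]$.

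Let $j=|A|$. By concavity, $x_{k-j}\ge(1-j/k)x_k$, and $x_k\ge1-e^{-1/2}>1/3$. The left side of (7) equals

$$\frac{J(x_{k-j})-J(x_k)}{J(x_{k-j})}\le8\epsilon\Big(\frac1{x_{k-j}}-\frac1{x_k}\Big)\le\frac{24\,\epsilon j}{k-j}.\qquad\square$$

**Theorem 3.** *For $0<\lambda\le1$ and $n_c\ge2$,*

$$\rho_{\rm IC}(\lambda,n_c)=\Theta\Big(\min\Big\{\frac{\lambda^2}{(1-\lambda)^2},\sqrt{\frac{n_c}{\log n_c}}\Big\}\Big),$$

$$\rho_{\rm LT}(\lambda,n_c)=\Theta\Big(\min\Big\{\frac{\lambda^2}{1-\lambda},\sqrt{\frac{n_c}{\log n_c}}\Big\}\Big).$$

*The constants are absolute. For $\lambda=1$, the first terms are read as $+\infty$, and the lower bound holds for weighted cascade networks.*

*Proof.* The upper bounds follow from Lemma 3, Lemma 4 and Theorem 2. We use $\rho\le5\kappa^2$ for $\lambda\le1/2$ and $\rho\le\kappa$ for $1/2<\lambda<1$.

For the lower bounds, take any node $z$ with $\Pr[R_z\cap C\neq\emptyset]>0$. Give it $M$ private out-neighbors with edge probability $\lambda$. This adds $M\lambda\Pr[R_z\cap C=R]$ to each $w_R$. By Lemma 1, $\rho$ is a continuous, scale-invariant function of nonzero weights. Letting $M\to\infty$, we may take $w$ to be the distribution of $R_z\cap C$ conditioned on being nonempty. Then $n_c\phi^*\le b\le2$. Candidates not mentioned below are isolated.

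Let $\epsilon=1-\lambda$, let $d$ be as in Lemma 6, and set

$$L=\min\big\{\epsilon^{-d},\sqrt{n_c/\log_2n_c}\big\}.$$

*Case $L\le4$.* Here the claimed expression is $O(\lambda^2)$. Use a single edge $2\to1$ of probability $\lambda$, with $z=1$. Then $h_{\{1,2\}}=\lambda/2$ and $\|p^*\|_2\le b\le2$, so $\rho\ge\lambda^2/16$.

*Case $L>4$.* Here $\epsilon\le L^{-1/2}<1/2$, and it suffices to prove $\rho=\Omega(L)$. Let $k$ be the largest integer with $2^k/k\le L$. Then $k\ge4$, and

$$L/2<2^k/k\le L,\qquad k\le2\log_2L\le\log_2n_c,\qquad k\epsilon\le3 . \tag{8}$$

Place a set $C_0$ of $k$ candidates on a directed cycle with edge probabilities $\lambda$. If $\lambda<1$, attach the network of Lemma 6. If $\lambda=1$, let $z$ lie on the cycle. In the latter case, all in-degrees are at most one and all probabilities equal one, so this is a weighted cascade network.

We first show that

$$\mu:=\sum_R|R|\,2^{-|R|}w_R=O(1/L). \tag{9}$$

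The term $R=C_0$ is at most $k2^{-k}<2/L$, and it is the only term if $\lambda=1$. Suppose $\lambda<1$, and let a nonempty $R\subsetneq C_0$ consist of $t(R)$ maximal arcs of the cycle. The event $R_z\cap C=R$ requires $X\subseteq R$. It also requires that none of the $t(R)$ cycle edges entering these arcs is live, which is independent of $X$. By (7),

$$w_R\le24\,\epsilon^{d-1}\,\epsilon^{t(R)}\frac{|R|}{k-|R|}.$$

For $1\le j<k$, we have $1/(k-j)\le(j+1)/k$ and $j^2(j+1)2^{-j}=O((2/3)^j)$. A set $R$ is determined by the starting points and lengths of its arcs, so

$$\sum_{\emptyset\ne R\subsetneq C_0}\epsilon^{t(R)}(2/3)^{|R|}\le(1+2\epsilon)^k-1=O(k\epsilon),$$

where we used $k\epsilon\le3$. The proper subsets therefore contribute $O(\epsilon^{d-1}/k)\cdot O(k\epsilon)=O(\epsilon^d)=O(1/L)$ to $\mu$. This proves (9).

By rotational symmetry, $h_i=2\mu/k$ for $i\in C_0$, and $h_i=0$ for the other candidates. By (8), $kL^2\le n_c$. Thus

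$$\|p^*\|_2^2\le2\sum_ih_i^2+2n_c(\phi^*)^2\le\frac{8\mu^2}k+\frac8{n_c}=O\Big(\frac1{kL^2}\Big).$$

On the other hand, all cycle edges are live with probability $\lambda^k\ge4^{-k\epsilon}\ge4^{-3}$, so $w_{C_0}\geq 4^{-3}$. Hence $h_T\ge4^{-3}\,2^{1-k}$ for every nonempty $T\subseteq C_0$. At least $2^{k-1}$ of these sets have $|T|\ge2$. By (2) and (8),

$$f^*=\Omega(2^{-k})=\Omega\Big(\frac1{kL}\Big).$$

Dividing the two estimates gives $\rho=\Omega(L)$. □

By Lemma 4, Theorem 3 also shows that the exponents of $1-\lambda$ in Theorem 2 cannot be improved. For fixed $\lambda<1$, the relative divergence is bounded independently of the network and the number of candidates. The weighted cascade setting lies exactly where this guarantee ends. This is a worst-case statement and makes no claim about the datasets of [14]. For any particular profile, the certificate of Theorem 1 still applies.

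## 7. CONCLUSION

We have shown that an exactly optimal price profile carries a bound on its own divergence. The bound holds in every live-edge model and, up to scaling, is within a factor of 3/2 of the worst case for every positive profile. We have also determined the worst-case relative divergence, up to constants, for IC and LT networks of in-weight at most $\lambda\le1$. That result is tight over all profiles taken together. Finding a certificate that is tight for each individual profile when $\lambda<1$ is known remains open.
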